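# Sharp Tests for a Weighted NST-Condition in Three Modified Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Wong proved convergence of three extragradient schemes, of shrinking projection, Mann and CQ type, for common solutions of a generalized equilibrium problem, a variational inequality and a fixed point problem. Their hypothesis on the nonexpansive mappings is the NST-condition (I). We weaken it by arbitrary weights $\theta_n\in[0,1]$ and determine, for each scheme, exactly which weights guarantee convergence for all problems in all Hilbert spaces. For nonincreasing weights, both hybrid schemes require exactly $\sum\theta_n^4=\infty$. For sufficiently sparse weights, the exponent is $3$ for the CQ scheme and $2$ for the shrinking projection scheme. The Mann scheme requires the weights to be bounded away from zero on a set with bounded gaps. The counterexamples are linear and exist for every admissible choice of the parameters. The one for the CQ scheme is two-dimensional.

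**Key words.** NST-condition; Extragradient method; Shrinking projection method; CQ method; Generalized equilibrium problem; Counterexample.

**Mathematics subject classification:** 47J25, 47H09, 47H05.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$, mappings $A,B:C\to H$ and nonexpansive mappings $S_n:C\to C$, we seek a point of

$$\Omega=\bigcap_{n}\operatorname{Fix}(S_n)\cap VI(C,A)\cap GEP(C,F,B).$$

Here $GEP(C,F,B)$ consists of the $x\in C$ with $F(x,y)+\langle Bx,y-x\rangle\ge0$ for all $y\in C$, and $VI(C,A)=GEP(C,0,A)$.

Peng and Wong [14] studied three schemes for this problem. Each starts from $x_1\in C$ and computes $u_n,y_n,t_n\in C$ by

$$\begin{cases}F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ t_n=P_C(u_n-\lambda_nAy_n).\end{cases}\tag{1.1}$$

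Put $z_n=\alpha_nx_n+(1-\alpha_n)S_nt_n$ and

$$H_n=\{z\in H:\|z_n-z\|\le\|x_n-z\|\},\qquad Q_n=\{z\in H:\langle z-x_n,x_n-x_1\rangle\ge0\}.$$

The shrinking projection scheme, the Mann scheme and the CQ scheme are

$$x_{n+1}=P_{C\cap H_1\cap\dots\cap H_n}x_1,\tag{SP}$$

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_nt_n,\tag{M}$$

$$x_{n+1}=P_{C\cap H_n\cap Q_n}x_1.\tag{CQ}$$

Theorems 3.1–3.3 of [14] give strong convergence of (SP) and (CQ), and weak convergence of (M). They assume the NST-condition (I) of [11, 17]: there is a family $\Gamma$ of nonexpansive mappings, with the same common fixed points as $\{S_n\}$, such that for bounded $\{t_n\}\subset C$,

$$\|t_n-S_nt_n\|\to0\quad\Longrightarrow\quad\|t_n-Tt_n\|\to0\ \text{ for all }T\in\Gamma.\tag{1.2}$$

The hybrid step goes back to Haugazeau [8]; see also [1, 12, 15]. Its shrinking version is due to Takahashi, Takeuchi and Kubota [17]. Nadezhkina and Takahashi [10] combined the hybrid step with an extragradient step, and Tada and Takahashi [16] with an equilibrium step. Other sufficient conditions on a sequence of mappings include the coherence of Bauschke and Combettes [1], which follows from the NST-condition (I) as Chancelier [5] noted, and the weak regularity of Cegielski, Reich and Zalas [4]. For resolvents $(I+\rho_nM)^{-1}$ of one maximal monotone operator with a zero, Brézis and Lions [3] showed that $\sum\rho_n^2=\infty$ suffices for weak convergence of the proximal point method. Pang [13] gave lower bounds on the speed of Haugazeau's method. We know of no earlier necessary and sufficient condition of the kind proved here.

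We ask how fast (1.2) may degenerate. For positive weights $\theta_n$, we require its conclusion only when $\|t_n-S_nt_n\|=o(\theta_n)$. Definition 2.1 also allows zero weights. For $p=1,2$, introduce the envelopes

$$\theta_n^{[p]}=\sup_{m:\ \theta_m>0}\big(\theta_m^{-p}+|n-m|\big)^{-1/p},\tag{1.3}$$

with $\sup\emptyset=0$. They satisfy $\theta_n\le\theta_n^{[1]}\le\theta_n^{[2]}\le1$. Call the weights *sparse* if $\theta_n=0$ whenever $\theta_m>0$ and $0<n-m<\theta_m^{-2}$. Under the remaining hypotheses of [14], the hybrid schemes converge to $P_\Omega x_1$ for all problems if and only if the following conditions hold.

| Scheme | Arbitrary weights | Nonincreasing weights | Sparse weights |
|---|---|---|---|
| (SP) | $\sum(\theta_n^{[2]})^4=\infty$ | $\sum\theta_n^4=\infty$ | $\sum\theta_n^2=\infty$ |
| (CQ) | $\sum(\theta_n^{[1]})^4=\infty$ | $\sum\theta_n^4=\infty$ | $\sum\theta_n^3=\infty$ |

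The scheme (M) converges weakly to a solution for all problems if and only if the weights are bounded away from zero on a set with bounded gaps. Thus the three theorems of [14], which share one hypothesis, have three different ranges of validity.

When $F$, $A$ and $B$ vanish, $\sum\theta_n^2=\infty$ suffices for both hybrid schemes. The exponents $3$ and $4$ therefore come from composing (1.1) with $S_n$. Informally, $\|x_n-x_1\|^2$ is a finite budget. The displacements caused by (1.1) and by $S_n$ may both have size $\theta$ and cancel up to order $\theta^2$. Such a step uses only $\theta^4$ of the budget. To prepare the cancellation, the iterate must first move a distance $\theta$. This costs $\theta^3$ in (CQ) if done in $1/\theta$ steps, but it costs $\theta^2$ in (SP) at any speed.

## 2 Preliminaries

Fix $k,\alpha>0$. Also fix sequences $\{\lambda_n\}$, $\{r_n\}$, $\{\alpha_n\}$ and $\{\beta_n\}$ lying in compact subsets of $(0,1/k)$, $(0,2\alpha)$, $[0,1)$ and $(0,1)$, respectively. These are the *admissible* parameters. (In [14, Theorem 3.3] the bound $c$ on $\alpha_n$ must be read as $c<1$, since $\alpha_n\equiv1$ gives a constant sequence.)

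**Definition 2.1.** Let $\theta=\{\theta_n\}\subset[0,1]$. Let $\{S_n\}$ and $\Gamma$ consist of nonexpansive self-mappings of $C$, with $\bigcap_n\operatorname{Fix}(S_n)=\operatorname{Fix}(\Gamma)\ne\emptyset$. We say that $\{S_n\}$ satisfies the *NST-condition (I) with $\Gamma$ and weights $\theta$* if the following holds. For every $T\in\Gamma$, bounded $D\subset C$ and $\varepsilon>0$, there are $\delta>0$ and $n_0$ such that

$$n\ge n_0,\quad t\in D,\quad\|t-Tt\|\ge\varepsilon\quad\Longrightarrow\quad\|t-S_nt\|\ge\delta\theta_n.$$

For positive weights, this is equivalent to (1.2) with $\|t_n-S_nt_n\|/\theta_n\to0$ on the left. Indeed, a subsequence violating the definition can be filled in with a common fixed point, and the converse is immediate. In particular, $\theta_n\equiv1$ gives the original condition.

Examples with positive weights are $S_n=(1-\theta_n)I+\theta_nT_n$, where $\{T_n\}$ satisfies the original condition, and $S_n=(I+\theta_nM)^{-1}$ on $H$, where $M$ is maximal monotone and has a zero. Zero weights allow steps at which $S_n=I$.

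A *$\theta$-problem* consists of $H$, $C$, a point $x_1\in C$ and data with $\Omega\ne\emptyset$ such that:

- $A$ is monotone and $k$-Lipschitz, and $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for $x,y\in C$;
- $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, $F(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{\tau\downarrow0}F(\tau z+(1-\tau)x,y)\le F(x,y)$;
- $\{S_n\}$ satisfies Definition 2.1 with some $\Gamma$.

For $r>0$ and $x\in H$, exactly one point $u=T_rx\in C$ satisfies $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$, and $T_r$ is firmly nonexpansive [6]. Thus $u_n=T_{r_n}(x_n-r_nBx_n)$. We also use the demiclosedness principle [2]: if $T:C\to C$ is nonexpansive, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$. The letters $K$ and $c$ denote positive constants independent of $n$, which may change from line to line.

**Lemma 2.2.** *Let $\{S_n\}$ satisfy Definition 2.1, and let $J\subset\mathbb N$ be infinite. Suppose that $\{t_n\}_{n\in J}\subset C$ is bounded and has no weak cluster point in $\operatorname{Fix}(\Gamma)$. Then $\|t_n-S_nt_n\|\ge c\theta_n$ for all large $n\in J$.*

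**Proof.** Otherwise there are increasing $n_i\in J$ with $\|t_{n_i}-S_{n_i}t_{n_i}\|<\theta_{n_i}/i$. Then $t_{n_i}-Tt_{n_i}\to0$ for every $T\in\Gamma$. By demiclosedness, any weak cluster point of $\{t_{n_i}\}$ lies in $\operatorname{Fix}(\Gamma)$, a contradiction. $\square$

Define the Lipschitz function $\Phi=\Phi_1+\Phi_2$ on $C$ by

$$\Phi_1(x)=\|x-T_{r_1}(x-r_1Bx)\|,\qquad\Phi_2(x)=\|x-P_C(x-\lambda_1Ax)\|.$$

**Lemma 2.3.** *Consider a $\theta$-problem. Let $\{x_n\}\subset C$, define $u_n,y_n,t_n$ by (1.1), and put $\phi_n=\Phi(x_n)$. Then*

$$\|x_n-u_n\|+\|x_n-y_n\|+\|x_n-t_n\|\le K\phi_n,\tag{2.1}$$

$$\|t_n-w\|^2\le\|x_n-w\|^2-c\phi_n^2\qquad(w\in\Omega).\tag{2.2}$$

*If $\{x_n\}$ is bounded and $\phi_n\to0$, then its weak cluster points lie in $VI(C,A)\cap GEP(C,F,B)$.*

**Proof.** Fix $x\in C$ and $b\in H$. Put $v=x-T_r(x-rb)$ and $v'=x-T_{r'}(x-r'b)$. Adding the two defining inequalities gives $\langle v/r-v'/r',v'-v\rangle\ge0$. Hence

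$$(\|v\|-\|v'\|)\big(\|v\|/r-\|v'\|/r'\big)\le0,$$

so $\|v\|$ lies between $\|v'\|$ and $(r/r')\|v'\|$. The case $F=0$ covers $P_C$.

Consequently $\|x_n-u_n\|$ is comparable to $\Phi_1(x_n)$, and $\|u_n-y_n\|$ is comparable to $\Phi_2(u_n)$. Since $\Phi_2$ is Lipschitz,

$$c\phi_n\le\|x_n-u_n\|+\|u_n-y_n\|\le K\phi_n.$$

Together with $\|y_n-t_n\|\le\lambda_nk\|u_n-y_n\|$, this gives (2.1).

For $w\in\Omega$, the assumptions on $F$ and $B$ give

$$\langle x_n-u_n,u_n-w\rangle\ge r_n\langle Bx_n-Bw,u_n-w\rangle\ge-\frac{r_n}{4\alpha}\|x_n-u_n\|^2.$$

Therefore $\|u_n-w\|^2\le\|x_n-w\|^2-(1-\frac{r_n}{2\alpha})\|x_n-u_n\|^2$. The extragradient inequality [14, (3.4)] states that

$$\|t_n-w\|^2\le\|u_n-w\|^2-(1-\lambda_n^2k^2)\|u_n-y_n\|^2.$$

These two estimates give (2.2).

Finally, suppose that $\{x_n\}$ is bounded, $\phi_n\to0$, and $\bar x$ is a weak cluster point. Demiclosedness for the nonexpansive mapping $T_{r_1}(I-r_1B)$ gives $\bar x\in GEP(C,F,B)$. For $y\in C$, monotonicity and $\Phi_2(x_n)\to0$ give

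$$\liminf_n\langle Ay,y-x_n\rangle\ge\liminf_n\langle Ax_n,y-x_n\rangle\ge0.$$

So $\langle Ay,y-\bar x\rangle\ge0$ for all $y\in C$. Replacing $y$ by $\bar x+\tau(y-\bar x)$ and letting $\tau\downarrow0$ gives $\bar x\in VI(C,A)$. $\square$

**Lemma 2.4.** *Apply (SP) or (CQ) to a $\theta$-problem. Put $\omega_n=\|x_n-x_1\|^2$ and $d_n=\|x_{n+1}-x_n\|$.*

*(i) The sequence $\{\omega_n\}$ is bounded and nondecreasing, and $\sum d_n^2<\infty$. For (SP), moreover, $\|x_m-x_n\|^2\le\omega_m-\omega_n$ whenever $m\ge n$.*

*(ii) We have $\sum\phi_n^4<\infty$, and $u_n-x_n$, $y_n-x_n$ and $z_n-x_n$ tend to $0$.*

*(iii) If $x_n\not\to P_\Omega x_1$, then $\theta_n\le K\phi_n+a_n$ for all $n$, with some nonnegative $\{a_n\}\in\ell^2$.*

**Proof.** By (2.2) and convexity,

$$\|z_n-w\|^2\le\|x_n-w\|^2-c\phi_n^2\qquad(w\in\Omega),\tag{2.3}$$

so $\Omega\subset H_n$. By induction, $x_n$ is the projection of $x_1$ onto a closed convex set containing $\Omega$, and this set lies in $Q_n$. In particular, both schemes are well defined. Every $y\in Q_n$ satisfies

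$$\|y-x_n\|^2\le\|y-x_1\|^2-\omega_n.\tag{2.4}$$

We may take $y=w:=P_\Omega x_1$ or $y=x_{n+1}$, and for (SP) also $y=x_m$ with $m\ge n$. This proves (i).

Since $x_{n+1}\in H_n$, we have $\|x_n-z_n\|\le2d_n$. Thus (2.3) gives $\phi_n^2\le Kd_n$, and (ii) follows with (2.1).

If a weak cluster point lies in $\Omega$, then $\lim\omega_n\ge\|w-x_1\|^2$, and (2.4) gives $x_n\to w$. So in the situation of (iii), Lemma 2.3 shows that $\{t_n\}$ has no weak cluster point in $\operatorname{Fix}(\Gamma)$. By Lemma 2.2, for large $n$,

$$c\theta_n\le\|t_n-S_nt_n\|\le\|t_n-x_n\|+\frac{\|x_n-z_n\|}{1-\alpha_n}\le K(\phi_n+d_n).$$

The finitely many remaining terms are absorbed in $\{a_n\}$. $\square$

We next study the envelopes (1.3) by a decomposition into dyadic levels, in the manner of capacitary inequalities [9]. Fix $p\in\{1,2\}$. For $j\ge1$, put

$$E_j=\{n:\theta_n>2^{-j}\},\qquad L_j=2^{pj}.$$

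Cover $E_j$ by disjoint intervals of $L_j$ consecutive integers, each beginning at the first point of $E_j$ not yet covered. Call these the *windows of level $j$*, and let $N_j\le\infty$ be their number.

**Lemma 2.5.**

*(i) $\theta^{[p]}\in\ell^4$ if and only if $\sum_j16^{-j}L_jN_j<\infty$.*

*(ii) Let $g\in\ell^4$ and $g_n\ge\theta_n$ for all $n$. If $\sum(g_{n+1}-g_n)^2<\infty$, then $\theta^{[1]}\in\ell^4$. If some summable nonnegative sequence $\{\delta_i\}$ satisfies*

$$(g_m-g_n)^2\le\sum_{n\le i<m}\delta_i\qquad(m>n),\tag{2.5}$$

*then $\theta^{[2]}\in\ell^4$.*

*(iii) If $\theta^{[2]}\in\ell^4$, then there is $g\in\ell^4$ with $0<g_n\le1$, $g_n\ge\theta_n$ and*

$$\sum_{n:\ g_n\ne g_{n+1}}\max\{g_n,g_{n+1}\}^2<\infty.\tag{2.6}$$

**Proof.** Every nonnegative sequence $g$ satisfies

$$\sum_j16^{-j}\,\#\{n:g_n>2^{-j-1}\}\le18\sum_ng_n^4.\tag{2.7}$$

If $g\le1$, then also $\sum_ng_n^4\le16\sum_j16^{-j}\#\{n:g_n>2^{-j}\}$.

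(i) On each window of level $j$ we have $\theta_n^{[p]}>(2L_j)^{-1/p}\ge2^{-j-1}$. Conversely, $\theta_n^{[p]}>2^{-j}$ implies $\operatorname{dist}(n,E_j)<L_j$. Hence

$$\tfrac13\#\{n:\theta_n^{[p]}>2^{-j}\}\le L_jN_j\le\#\{n:\theta_n^{[p]}>2^{-j-1}\},$$

which proves (i).

(ii) For $p=1$, put $\delta_n=(g_{n+1}-g_n)^2$. Write $s=2^{-j}$. By (2.7), the windows of level $j$ on which $g>s/2$ throughout make a finite total contribution to the series in (i).

Every other window of level $j$ contains a *descent*: a pair $n'<n''$ with $g_{n'}>s$, $g_{n''}\le s/2$ and $s/2<g_n\le s$ for $n'<n<n''$. Select one in each such window. The Cauchy–Schwarz inequality for $p=1$, and (2.5) for $p=2$, give

$$\sum_{n'\le n<n''}\delta_n\ge\tfrac14s^{4-p}=\tfrac1416^{-j}L_j.$$

In a descent with more than one step, each step $n\to n+1$ has an endpoint at which $g\in(s/2,s]$. So a given step belongs to at most two such descents, over all levels.

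For the descents consisting of the single step $n\to n+1$, the intervals $(s/2,s]$ are disjoint subsets of $[g_{n+1},g_n]$. Their values of $s^2/4$ therefore add up to at most $(g_n-g_{n+1})^2\le\delta_n$. Since $s^{4-p}\le s^2$, all descents together contribute at most $12\sum\delta_n$ to the series in (i).

(iii) Take $p=2$, so that $\sum4^{-j}N_j<\infty$. Add the singleton $\{j\}$ to the windows of level $j$. Put $g_n=2^{1-j}$, where $j$ is the least level of a window containing $n$. Then $0<g_n\le1$, $g_n\ge\theta_n$, and $\sum g_n^4\le16\sum4^{-j}(N_j+1)$.

If $g_n\ne g_{n+1}$ and the larger value is $2^{1-j}$, then some window of level $j$ contains exactly one of $n$ and $n+1$. Each window accounts for at most two such $n$. The sum in (2.6) is thus at most $8\sum4^{-j}(N_j+1)$. $\square$

The last lemma realizes a prescribed step by a linear mapping.

**Lemma 2.6.** *Let $t,v\in\ell^2$, with $t\ne0$ and $\langle t-v,v\rangle\ge0$. There is a linear firmly nonexpansive mapping $S$ such that $St=v$ and*

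$$\|y-Sy\|=\frac{\|t-v\|}{\|t\|}\|y\|\qquad(y\in\ell^2).$$

**Proof.** Decompose $\ell^2$ into orthogonal planes, one of which contains $t$ and $v$. Let $M$ act as a quarter turn in each plane. Write $v=at+bMt$ and put $S=aI+bM$. Then

$$\|y-Sy\|^2=\big((1-a)^2+b^2\big)\|y\|^2,\qquad\langle y-Sy,Sy\rangle=(a-a^2-b^2)\|y\|^2.$$

Taking $y=t$ identifies the first factor and shows that the second is nonnegative. $\square$

## 3 Main results

In this section the admissible parameters and the weights $\theta\subset[0,1]$ are arbitrary but fixed.

Both hybrid counterexamples use a unit vector $q$ and the data

$$C=H,\qquad F=0,\qquad B=0,\qquad Ax=k\langle x,q\rangle q.\tag{3.1}$$

For these data, (1.1) reduces to

$$t_n=x_n-\kappa_ns_nq,\qquad s_n=\langle x_n,q\rangle,\qquad0<\kappa\le\kappa_n\le1,\tag{3.2}$$

where $\kappa_n=\lambda_nk(1-\lambda_nk)$ and $\kappa=\inf\kappa_n$. For any $v=x_n+\zeta$, it follows that

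$$\langle t_n-v,v\rangle=\langle\zeta,-x_n\rangle-\|\zeta\|^2-\kappa_ns_n^2-\kappa_ns_n\langle\zeta,q\rangle.\tag{3.3}$$

In both examples the mappings $S_n$ are linear and satisfy

$$\operatorname{Fix}(S_n)=\{0\},\qquad\|y-S_ny\|\ge c\theta_n\|y\|\qquad(y\in H,\ n\ge1).\tag{3.4}$$

Thus $\Omega=\{0\}$, and Definition 2.1 holds with $\Gamma$ consisting of the zero mapping.

**Theorem 3.1.**

*(a) If $\sum(\theta_n^{[2]})^4=\infty$, then for every $\theta$-problem the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ of (SP) converge strongly to $P_\Omega x_1$.*

*(b) If $\sum(\theta_n^{[2]})^4<\infty$, then there is a $\theta$-problem in $\ell^2$ for which (SP) converges strongly to a point outside $\Omega$. It has the data (3.1) and linear firmly nonexpansive mappings $S_n$ satisfying (3.4).*

**Proof.** (a) Suppose that $x_n\not\to P_\Omega x_1$, and take $g_n=K\phi_n+a_n$ from Lemma 2.4. Then $g\in\ell^4$ and $g\ge\theta$. Since $\Phi$ is Lipschitz,

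$$(g_m-g_n)^2\le K(\omega_m-\omega_n)+2(a_n^2+a_m^2)\qquad(m>n).$$

So (2.5) holds with $\delta_i=K(\omega_{i+1}-\omega_i)+2(a_i^2+a_{i+1}^2)$. Lemma 2.5 gives $\theta^{[2]}\in\ell^4$, a contradiction. Lemma 2.4(ii) handles the other sequences.

(b) We first construct half-spaces $G_n$ and the projections $X_n$ of the origin onto their successive intersections. We then realize a translated and scaled copy of this configuration by (SP).

*Step 1: the configuration.* Take the sequence from Lemma 2.5(iii), divide it by $10$, and call the result $g$. Let $e,q,f_2,f_3,\dots$ be orthonormal, and put

$$e_n=(\cos g_n)e+(\sin g_n)q,\qquad\bar g_n=\max\{g_n,g_{n+1}\},\qquad J=\{n\ge2:g_n\ne g_{n+1}\}.$$

Divide $\{2,3,\dots\}$ into *blocks*, the maximal intervals on which $g$ is constant. Let $l(n)$ be the first element of the block containing $n$.

Set $h_2=1$. For $n\in J$, set

$$h_{n+1}=(h_n+g_n^2)/\cos\bar g_n.\tag{3.5}$$

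For $n\ge2$ outside $J$, let $h_{n+1}$ be the least $h\ge h_n$ such that

$$h\ge g_n^2+\sum_{l(n)\le i<n}(b_i-h)_+,\tag{3.6}$$

and put $b_n=h_{n+1}+g_n^2$. The sequence $\{h_n\}$ is nondecreasing. Define $X_1=0$ and

$$X_n=h_ne_n+\sum_{l(n)\le i<n}(b_i-h_n)_+f_i\qquad(n\ge2),$$

$$G_n=\begin{cases}\{X:\langle X,e_{n+1}\rangle\ge h_{n+1}\},&n\in J\cup\{1\},\\ \{X:\langle X,e_n+f_n\rangle\ge b_n\},&\text{otherwise.}\end{cases}$$

*Step 2: $X_m\in G_n$ whenever $m>n$.* If $m$ lies in the block of $n+1$, this follows from $h_m\ge h_{n+1}$ or from $h_m+(b_n-h_m)_+\ge b_n$, according to the type of $G_n$.

Otherwise, let $n'\in J$ be the last element of the block of $n+1$, so that $m>n'$. The right side of the inequality defining $G_n$ is at most $h_{n'}+g_{n'}^2$. Its left side at $X_m$ equals $h_m\cos(g_m-g_{n'})$.

Put $n''=n'$ if $g_m\le g_{n'}$, and $n''=l(m)-1$ otherwise. In both cases $n''\in J$, $n'\le n''<m$ and $|g_m-g_{n'}|\le\bar g_{n''}$. By (3.5),

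$$h_m\cos(g_m-g_{n'})\ge h_{n''+1}\cos\bar g_{n''}=h_{n''}+g_{n''}^2\ge h_{n'}+g_{n'}^2.$$

When $n''>n'$, the last inequality uses $h_{n''}\ge h_{n'+1}\ge h_{n'}+g_{n'}^2$.

*Step 3: $X_n=P_{G_1\cap\dots\cap G_{n-1}}0$ for $n\ge2$.* Write

$$X_n=\mu_ne_n+\sum_{l(n)\le i<n}(b_i-h_n)_+(e_i+f_i),\qquad\mu_n=h_n-\sum_{l(n)\le i<n}(b_i-h_n)_+.\tag{3.7}$$

We claim that $\mu_n\ge0$, and that $\mu_n>0$ implies $h_n=h_{l(n)}$. This is clear for $n=l(n)$. Suppose it holds for some $n\notin J$. Then (3.6) gives $\mu_{n+1}\ge0$. If $h_{n+1}>h_n$, minimality gives $\mu_{n+1}=0$. If $h_{n+1}=h_n$, then $\mu_n=\mu_{n+1}+g_n^2>0$, so $h_{n+1}=h_{l(n)}$. This proves the claim.

Thus (3.7) expresses $X_n$ as a nonnegative combination of inner normals of half-spaces $G_i$, $i<n$, whose boundaries contain $X_n$. Together with Step 2, this is the optimality condition for the projection.

*Step 4: $\{X_n\}$ is bounded.* Let $n\ge2$ lie outside $J$, and put $\tau_n=g_n^2(e_n+f_n)$. By (3.7), $X_{n+1}-\tau_n$ is a nonnegative combination of inner normals of half-spaces $G_i$, $i<n$, whose boundaries contain $X_{n+1}$. These half-spaces contain $X_n$, so $\langle X_{n+1}-\tau_n,X_{n+1}-X_n\rangle\le0$. Hence

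$$\|X_{n+1}\|^2-\|X_n\|^2\le2\langle\tau_n,X_{n+1}-X_n\rangle-\|X_{n+1}-X_n\|^2\le\|\tau_n\|^2=2g_n^4.$$

Since $\|X_n\|\ge h_n\ge1$ for $n\ge2$, this estimate and (3.5) give

$$\frac{\|X_{n+1}\|}{\|X_n\|}\le\begin{cases}1+g_n^4,&n\notin J,\\(1+g_n^2)/\cos\bar g_n,&n\in J.\end{cases}$$

The product of these factors converges, because $g\in\ell^4$ and (2.6) holds.

*Step 5: realization.* Put $\xi_n=2(P_{G_n}X_n-X_n)$. The definitions give

$$\xi_n=\begin{cases}2e_2,&n=1,\\2\big(h_{n+1}-h_n\cos(g_{n+1}-g_n)\big)e_{n+1},&n\in J,\\(h_{n+1}-h_n+g_n^2)(e_n+f_n),&\text{otherwise.}\end{cases}$$

Therefore $\{\xi_n\}$ is bounded, $\|\xi_n\|\ge g_n^2$ and $\langle\xi_n,e\rangle\ge\frac12\|\xi_n\|$. Moreover,

$$G_n=\{X:\|X_n+\xi_n-X\|\le\|X_n-X\|\}.$$

For $\varepsilon>0$, define

$$x_n=-e+\varepsilon X_n,\qquad\zeta_n=\frac{\varepsilon\xi_n}{1-\alpha_n},\qquad v_n=x_n+\zeta_n,$$

and define $t_n$ by (3.2). Then $s_1=0$, and $s_n=\varepsilon h_n\sin g_n$ for $n\ge2$. Since $s_n^2\le K\varepsilon^2g_n^2$ and $\|\zeta_n\|\ge\varepsilon g_n^2$, we can choose $\varepsilon$ so small that, for all $n$,

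$$\|x_n+e\|\le\tfrac14,\qquad\|\zeta_n\|+s_n\le\tfrac18,\qquad s_n^2\le\tfrac18\|\zeta_n\|.$$

Now $\langle\zeta_n,-x_n\rangle\ge\frac14\|\zeta_n\|$, so (3.3) gives $\langle t_n-v_n,v_n\rangle\ge0$. Also $\frac34\le\|t_n\|\le\frac54$. Let $S_n$ be the mapping from Lemma 2.6 with $S_nt_n=v_n$.

Because $\langle\zeta_n,e\rangle\ge\frac12\|\zeta_n\|>0$, we have $t_n\ne v_n$, and the distance from $q$ to the line $\mathbb R\zeta_n$ is at least $\frac12$. Hence

$$\|t_n-v_n\|=\|\zeta_n+\kappa_ns_nq\|\ge\tfrac12\kappa s_n\ge c\theta_n\qquad(n\ge2).$$

This proves (3.4).

Finally, $\alpha_nx_n+(1-\alpha_n)S_nt_n=x_n+\varepsilon\xi_n$, so $H_n=-e+\varepsilon G_n$. By Step 3, $\{x_n\}$ is exactly the sequence generated by (SP) from $x_1=-e$. It is Cauchy by Lemma 2.4(i), and its limit has norm at least $\frac34$. $\square$

We turn to the Mann scheme. The counterexample uses slow rotations through an orthonormal sequence, a device familiar from Genel and Lindenstrauss [7].

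**Theorem 3.2.**

*(a) Suppose that, for some $s>0$ and $L\in\mathbb N$, every interval of $L$ consecutive positive integers contains an $n$ with $\theta_n\ge s$. Then for every $\theta$-problem the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ of (M) converge weakly to $\lim_nP_\Omega x_n$.*

*(b) Otherwise, there is a $\theta$-problem with $C=H=\ell^2$, $F=0$, $A=B=0$ and linear firmly nonexpansive mappings $S_n$ for which (M) does not converge weakly.*

**Proof.** (a) For $w\in\Omega$, (2.2) gives

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-c\phi_n^2-\beta_n(1-\beta_n)\|x_n-S_nt_n\|^2.$$

So, for any weights, $\{x_n\}$ is Fejér monotone with respect to $\Omega$, and by (2.1),

$$\sum_n\big(\phi_n^2+\|x_{n+1}-x_n\|^2+\|t_n-S_nt_n\|^2\big)<\infty.\tag{3.8}$$

Let $x_{n_i}\rightharpoonup\bar x$. Choose $m_i\in[n_i,n_i+L)$ with $\theta_{m_i}\ge s$. Then $t_{m_i}\rightharpoonup\bar x$, so Lemma 2.2 and (3.8) force $\bar x\in\operatorname{Fix}(\Gamma)$. By Lemma 2.3, $\bar x\in\Omega$. A Fejér monotone sequence whose weak cluster points all lie in the closed convex set $\Omega$ converges weakly to $\lim P_\Omega x_n$ [2, Chapter 5]. The other sequences follow by (2.1).

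(b) Put $\Lambda=2/\inf(1-\beta_n)$. Choose positive integers $m_i$ such that $\sum1/m_i<\infty$ and $\psi_i:=\pi/(2m_i)\le1/\Lambda$. By hypothesis, there are disjoint intervals $I_1<I_2<\cdots$ of lengths $2m_i$ with $\theta_n\le1/m_i$ on $I_i$.

Let $f_0,f_1,\dots$ be an orthonormal basis, and start at $x_1=f_1$. At steps outside these intervals, put $x_{n+1}=x_n$. At each step in $I_i$, rotate $x_n$ through the angle $\psi_i$ and multiply it by $1-\Lambda\psi_i^2\ge\frac12$. The first $m_i$ rotations carry the direction $f_i$ to $f_0$, and the remaining $m_i$ carry $f_0$ to $f_{i+1}$.

Since $\sum m_i\psi_i^2<\infty$, the norms $\|x_n\|$ decrease to some $\rho>0$. Both $0$ and $\rho f_0$ are weak cluster points. It remains to produce this sequence by (M), in which now $t_n=x_n$.

For $n\in I_i$, we have

$$\langle x_n-x_{n+1},x_n\rangle\ge\Lambda\psi_i^2\|x_n\|^2,\qquad\sin^2\psi_i\le\frac{\|x_{n+1}-x_n\|^2}{\|x_n\|^2}\le\Lambda^2\psi_i^4+\psi_i^2\le2\psi_i^2.$$

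Thus $v_n=x_n+(x_{n+1}-x_n)/(1-\beta_n)$ satisfies $\langle x_n-v_n,v_n\rangle\ge0$. Lemma 2.6 gives $S_n$ with $S_nx_n=v_n$ and

$$\|y-S_ny\|\ge(\sin\psi_i)\|y\|\ge\|y\|/m_i\ge\theta_n\|y\|.$$

At any other step, $x_n$ is a multiple of $f_i$, where $I_i$ is the next interval. There we let $S_n$ be the orthogonal projection onto $\mathbb Rf_i$.

Take $\Gamma=\{T\}$, where $T$ is linear and $Tf_i=(1-2^{-i})f_i$ for $i\ge0$. Then $\operatorname{Fix}(T)=\bigcap\operatorname{Fix}(S_n)=\{0\}$. At the rotation steps, $\|y-S_ny\|\ge\theta_n\|y-Ty\|$. At the projection steps,

$$\|y-Ty\|\le\|y-S_ny\|+2^{-i}\|y\|,$$

and $i\to\infty$ with $n$. Hence Definition 2.1 holds. $\square$

For the CQ scheme, the resolvents of one fixed operator in the plane already attain the threshold.

**Theorem 3.3.**

*(a) If $\sum(\theta_n^{[1]})^4=\infty$, then for every $\theta$-problem the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ of (CQ) converge strongly to $P_\Omega x_1$.*

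*(b) If $\sum(\theta_n^{[1]})^4<\infty$, then there is a $\theta$-problem in $\mathbb R^2$ for which (CQ) converges to a point outside $\Omega$. It has the data (3.1) and $S_n=(I+\rho_nM)^{-1}$, where $M$ is the quarter turn and the numbers $\rho_n>0$ are such that (3.4) holds.*

**Proof.** (a) If $x_n\not\to P_\Omega x_1$, then the majorant $g_n=K\phi_n+a_n$ of Lemma 2.4 lies in $\ell^4$. Since $|\phi_{n+1}-\phi_n|\le Kd_n$, its increments lie in $\ell^2$. Lemma 2.5 gives $\theta^{[1]}\in\ell^4$, a contradiction. Lemma 2.4(ii) handles the other sequences.

(b) Identify $\mathbb R^2$ with $\mathbb C$, and take $q=i$, $My=iy$ and $x_1=-1$. We may assume $\theta_1=1$, since this replaces $\theta_n^{[1]}$ by $\max\{\theta_n^{[1]},1/n\}$.

Put $\sigma=\inf(1-\alpha_n)$ and $\Lambda=200/\sigma$. Below, $\varepsilon>0$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on $\varepsilon$ or $n$.

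*Step 1: the orbit.* Let $g=(\varepsilon\theta)^{[1]}$. Then $g_n>0$ and

$$\varepsilon\theta_n\le g_n\le\min\{\varepsilon,\theta_n^{[1]}\}.$$

By dominated convergence, $\sum g_n^4\to0$ as $\varepsilon\to0$. By (1.3), $|1/g_{n+1}-1/g_n|\le1$. Hence $|g_{n+1}-g_n|\le2g_n^2$ and $g_{n+1}^2\le2g_n^2$.

For $n\ge2$, put

$$\psi_n=g_n+(-1)^n\Lambda g_n^2,\qquad\Delta_n=\psi_{n+1}-\psi_n.$$

Then $g_n/2\le\psi_n\le2g_n$ and

$$(\Lambda-2)g_n^2\le|\Delta_n|\le(3\Lambda+2)g_n^2.$$

Define

$$R_2=\tfrac12(1-\alpha_1)\cos\psi_2,\qquad R_{n+1}=\frac{R_n}{\cos\Delta_n},\qquad x_n=-1+R_ne^{i\psi_n}\quad(n\ge2).$$

Since $\sum\Delta_n^2$ is small, $\sigma/4\le R_n\le3/5$. So $x_n$ converges to a real number at most $-2/5$, which is not in $\Omega=\{0\}$.

By construction, $x_{n+1}-x_n$ is orthogonal to $x_n-x_1$. Its length $d_n=R_n|\tan\Delta_n|$ and the coordinate $s_n=R_n\sin\psi_n$ satisfy

$$49g_n^2\le d_n=O(g_n^2),\qquad\frac{\sigma}{16}g_n\le s_n\le2g_n.\tag{3.9}$$

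*Step 2: the first iterate.* Take $\rho_1=\cot\psi_2$. Then $t_1=-1$ and $S_1t_1-x_1=(\cos\psi_2)e^{i\psi_2}$. Since $Q_1=\mathbb C$, the scheme produces the midpoint of $x_1$ and $z_1$. This is the prescribed $x_2$.

*Step 3: the possible cuts.* Fix $n\ge2$. For $\chi\in[|\Delta_n|,\pi/4]$, put

$$\nu=e^{i(\psi_n+\chi\operatorname{sign}\Delta_n)},\qquad\zeta=\frac{2d_n\sin\chi}{1-\alpha_n}\,\nu,\qquad v=x_n+\zeta.$$

Suppose that $S_nt_n=v$. Then $z_n=x_n+2d_n(\sin\chi)\nu$. Since $\langle x_{n+1}-x_n,\nu\rangle=d_n\sin\chi$, we get

$$H_n=\{z:\langle z-x_{n+1},\nu\rangle\ge0\}.$$

Thus $x_{n+1}$ lies on the boundaries of both $H_n$ and $Q_n$. Because $|\Delta_n|\le\chi$, the vector $x_{n+1}-x_1$ is a nonnegative combination of their inner normals $\nu$ and $x_n-x_1$. Hence $x_{n+1}=P_{H_n\cap Q_n}x_1$, whichever $\chi$ is used.

*Step 4: the choice of $\rho_n$.* Let $\Psi(\chi)=\langle t_n-v,v\rangle$, which is given by (3.3). Throughout the interval, $|\zeta|=O(g_n^2)$.

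At $\chi=|\Delta_n|$ we have $|\zeta|=O(g_n^4)$. By (3.9),

$$\Psi(|\Delta_n|)\le O(g_n^4)-\kappa s_n^2<0.$$

At $\chi=\pi/4$ we have $\langle\nu,-x_n\rangle=(1-R_n)/\sqrt2+O(\varepsilon)\ge\frac14$. Also $|\zeta|\ge d_n$ and $|\zeta|+s_n\le\frac18$. Therefore

$$\Psi(\pi/4)\ge\tfrac18|\zeta|-s_n^2\ge\big(\tfrac{49}8-4\big)g_n^2>0.$$

Choose $\chi$ with $\Psi(\chi)=0$. Then $t_n-v$ is orthogonal to $v\ne0$, so $t_n-v=i\rho_nv$ for a real $\rho_n$. From $t_n-v=-i\kappa_ns_n+O(g_n^2)$ and $v=-(1-R_n)+O(g_n)$, we obtain

$$\rho_n=\frac{\kappa_ns_n}{1-R_n}+O(g_n^2).$$

Thus $cg_n\le\rho_n\le Kg_n$, and $S_n=(I+\rho_nM)^{-1}$ maps $t_n$ to $v$. By Steps 2 and 3, (CQ) generates $\{x_n\}$. Finally,

$$|y-S_ny|=\frac{\rho_n}{\sqrt{1+\rho_n^2}}\,|y|$$

and $g_n\ge\varepsilon\theta_n$ give (3.4). $\square$

**Corollary 3.4.**

*(i) For nonincreasing weights, each of (SP) and (CQ) converges strongly to $P_\Omega x_1$ for all $\theta$-problems if and only if $\sum\theta_n^4=\infty$.*

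*(ii) For sparse weights, this holds for (SP) if and only if $\sum\theta_n^2=\infty$, and for (CQ) if and only if $\sum\theta_n^3=\infty$.*

*(iii) Let $\sum\theta_n^2=\infty$. Then (SP) and (CQ) converge strongly to $P_\Omega x_1$ for every $\theta$-problem with $F=0$ and $A=B=0$. Also, (M) converges strongly to $0$ for every $\theta$-problem with $C=H$ satisfying (3.4).*

**Proof.** (i) Each $E_j$ is an initial interval, so $L_jN_j\le\#E_j+L_j$. By (2.7) and Lemma 2.5(i), $\theta\in\ell^4$ implies $\theta^{[p]}\in\ell^4$. The converse follows from $\theta\le\theta^{[p]}$.

(ii) Replacing the supremum in (1.3) by a sum gives, for any weights,

$$\sum_n(\theta_n^{[p]})^4\le\sum_{m:\ \theta_m>0}\ \sum_n\big(\theta_m^{-p}+|n-m|\big)^{-4/p}\le3\sum_m\theta_m^{4-p}.$$

For sparse weights, the integer intervals $[m,m+\theta_m^{-p})$ with $\theta_m>0$ are disjoint, and $\theta_n^{[p]}\ge\theta_m/2$ on each. Hence the left side is at least $\frac1{16}\sum\theta_m^{4-p}$.

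(iii) In the first case $\Phi=0$, so failure of convergence would give $\theta\in\ell^2$ by Lemma 2.4(iii). In the second case, (3.4) and (3.8) give $\liminf\|t_n\|=0$. Since $x_n-t_n\to0$ and $\|x_n\|$ is nonincreasing, $x_n\to0$. $\square$

**Remark 3.5.**

(i) Taking $\theta_n\equiv1$ in the three parts (a) gives Theorems 3.1–3.3 of [14]. For $\theta_n=n^{-\gamma}$ with $\gamma\ge0$, the two strong convergence theorems remain true exactly for $\gamma\le1/4$. The weak convergence theorem remains true only for $\gamma=0$.

(ii) Let $\theta_n=n^{-\gamma}$ with $1/4<\gamma\le1/2$. On the examples of Theorems 3.1(b) and 3.3(b), the Mann scheme converges in norm to the solution, while the corresponding hybrid scheme converges to a point that is not a solution. Replacing $A$ by $0$ leaves $\Omega$ unchanged and restores convergence of the hybrid scheme to the solution. So one redundant linear equation is enough to cause the failure.

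(iii) Keeping all the cuts gives a strictly larger range of validity. For example, let $\theta_{2^j}=j^{-2/5}$ for $j\ge1$, and let all other weights be zero. Then (SP) solves every $\theta$-problem, while (CQ) fails on a linear one in the plane.

(iv) The hybrid examples use (1.1) only through (3.2). That formula also holds for $A=B=0$ and $F(x,y)=\langle x,q\rangle\langle y-x,q\rangle$, with $\kappa_n=r_n/(1+r_n)$. It holds as well for $A=0$, $F=0$ and $Bx=\langle x,q\rangle q/(2\alpha)$, with $\kappa_n=r_n/(2\alpha)$. The tests are therefore the same when only one of $F$, $A$, $B$ is present. This covers the hybrid schemes of [10] and [16] with $S$ replaced by $S_n$.

(v) The tests concern the whole class of $\theta$-problems, and a particular family may do better. The examples for (SP) and (M) are infinite-dimensional, and we do not claim those two tests to be necessary in a fixed finite dimension.
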